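# Minimax-Optimal Byzantine-Tolerant Methods for Distributed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known Byzantine-tolerant methods for distributed variational inequalities (VIs) reach arbitrary accuracy only with large batches or with workers that recompute each other's messages. Tupitsa et al. (2023) asked whether both can be avoided. We show that they can, and we determine the optimal rates. With $n$ workers, a Byzantine fraction $\delta<1/2$ and $T$ samples per worker, the statistical error is governed by $\Delta_T^2=\sigma^2/(nT)+\delta\nu^2/T+\delta\zeta^2$. Here $\sigma^2$ is the total variance of the noise, $\nu^2$ is its largest variance in one direction, and $\zeta$ measures heterogeneity. We obtain gap $O(LR^2/T+R\Delta_T)$ for monotone problems and linear convergence to squared distance $O(\Delta_T^2/\mu^2)$ for quasi-strongly monotone ones. Both statistical terms have matching lower bounds, with no logarithmic loss. For star-cocoercive and weak Minty problems, the best error floor for $\|F\|^2$ is $\Theta(LR\sqrt\delta\,\zeta)$, unless $T$ is exponential in the number of Byzantine workers. Non-convex minimization has floor $\Theta(\delta\zeta^2)$, so attacks provably do more harm to VIs.

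## 1 Introduction

Large models are trained on many machines, and some of them may be faulty or hostile. The standard worst-case description of such participants is the *Byzantine worker*, which sees everything the others have computed and may send arbitrary messages.

Adversarial training, generative adversarial networks and games lead to min-max problems and, more generally, to VIs. For minimization, client momentum prevents small attacks from accumulating over time (Karimireddy et al., 2021). Its analysis uses the decrease of an objective function, which a VI does not have.

Adibi et al. (2022) and Tupitsa et al. (2023) developed the first Byzantine-tolerant methods for VIs. With a fixed batch size, their guarantees for robust aggregation stop at a neighborhood of the solution, even for homogeneous data and even with momentum. Tupitsa et al. remove this neighborhood by *checks of computations*, which require every worker to be able to reproduce the samples of every other. They leave open whether small batches suffice without checks. The optimal rates were also unknown. *This paper answers the question affirmatively and identifies the price of Byzantine workers for each class of operators they consider.*

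### 1.1 Setting

A server communicates with $n$ workers. An unknown set $\mathcal G$ of $G\ge n-B$ workers is regular. The bound $1\le B<n/2$ is known, and $\delta=B/n$. The problem is to

$$\text{find } x^*\in\mathbb R^d \text{ with } F(x^*)=0,\qquad F(x)=\frac1G\sum_{i\in\mathcal G}F_i(x).$$

For monotone problems we also allow a compact convex constraint set $\mathcal X$ and use $\mathrm{Gap}(x)=\max_{u\in\mathcal X}\langle F(u),x-u\rangle$.

In each of $T$ rounds the server broadcasts one point $x$. Each regular worker returns one stochastic estimate $g_i(x)$, using a fresh sample independent of the other samples and of the past. The other workers return arbitrary vectors, which may depend on everything up to and including the current round.

**Assumptions.** For matrices, $\|\cdot\|$ is the operator norm.

**Assumption 1.** For all $x$ and $i\in\mathcal G$, we have $\mathbb E g_i(x)=F_i(x)$, $\operatorname{tr}\operatorname{Cov}g_i(x)\le\sigma^2$ and $\|\operatorname{Cov}g_i(x)\|\le\nu^2$. Here $0<\nu\le\sigma$ or $\nu=\sigma=0$.

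**Assumption 2.** For all $x$ and all unit vectors $v$, we have $\frac1G\sum_{i\in\mathcal G}\langle F_i(x)-F(x),v\rangle^2\le\zeta^2$.

The assumptions of Tupitsa et al. imply these with $\nu=\sigma$ and the same $\zeta$. For isotropic noise, $\nu^2=\sigma^2/d$. Each result also uses some of the following conditions, required for all $x,y$:

- **(Lip)** $\|F(x)-F(y)\|\le L\|x-y\|$.
- **(Mon)** Monotonicity: $\langle F(x)-F(y),x-y\rangle\ge0$.
- **(QSM)** Quasi-strong monotonicity: $\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$, with $\mu>0$.
- **(SC)** Star-cocoercivity: $\langle F(x),x-x^*\rangle\ge\|F(x)\|^2/\ell$.
- **(WM)** Weak Minty condition: $\langle F(x),x-x^*\rangle\ge-\|F(x)\|^2/(8L)$.

In the last three, $x^*$ is a zero of $F$ within distance $R$ of the starting point $x^0$. All rates are expressed through

$$\Delta_T^2=\frac{\sigma^2}{nT}+\frac{\delta\nu^2}{T}+\delta\zeta^2 .$$

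**Robust aggregation.** The analysis discards the Byzantine workers and a few regular workers with unusually large noise. Their total number is

$$k=B+\min\{B,\lfloor (n-2B)/4\rfloor\}<n/2 .$$

For vectors $v_1,\dots,v_n$ and $H\subseteq[n]$, let $\bar v_H$ and $\operatorname{Cov}_H(v)$ be the mean and covariance of $v_i$ when $i$ is uniform on $H$.

**Definition 1** (Allouah et al., 2023). A rule $\mathrm{Agg}$ is *$(k,c)$-robust* if, for all inputs and all $H$ with $|H|=n-k$,

$$\|\mathrm{Agg}(v_1,\dots,v_n)-\bar v_H\|^2\le c\,\frac kn\,\|\operatorname{Cov}_H(v)\| .$$

A polynomial-time rule with $c=24/(1-2\delta)^2$ exists (Appendix A). We fix any $(k,c)$-robust rule. The symbol $\lesssim$ hides a factor $O((1+c)/(1-2\delta))$. For the rule just mentioned, this is a constant whenever $\delta$ is bounded away from $1/2$.

### 1.2 Our Contributions

**Table 1.** Expected error after $T$ samples per worker. Under (SC), read $\ell$ for $L$. The lower bounds (Theorem 5) are capped by the trivial error of $x^0$.

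| Setup | Metric | Upper bound | Lower bound |
|---|---|---|---|
| Lip, Mon | $\mathrm{Gap}$ | $LR^2/T+R\Delta_T$ (Thm. 2) | $R\Delta_T$ |
| QSM with Lip or SC | $\lVert x-x^*\rVert^2$ | $R^2e^{-\mu T/(100L)}+\Delta_T^2/\mu^2$ (Thm. 3) | $\Delta_T^2/\mu^2$ |
| SC, or Lip with WM | $\lVert F(x)\rVert^2$ | $L^2R^2/T+LR\Delta_T$ (Thm. 4) | $LR\Delta_T$ ⁽¹⁾ |

⁽¹⁾ When $B$ and $\sigma^2/\nu^2$ are at least a constant times $\log T$. Without the condition on $\sigma^2/\nu^2$, a factor $\sqrt{\log T}$ is lost.

- **A regret bound against every large set of workers.** We construct a version of dual averaging that has low regret for the mean of every set of $n-k$ workers at once. The bound is deterministic. It depends on how much the *cumulative* messages of these workers disagree.

- **Optimal rates without batches or checks.** For monotone and quasi-strongly monotone problems, our methods use batch size one, allow heterogeneous data and tolerate any Byzantine minority. The Byzantine term involves $\nu^2$ in place of $\sigma^2$. In particular, if $\zeta=0$ and $B\le\sigma^2/\nu^2$, the rates have the same order as with no attack.

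- **A separation from minimization.** For star-cocoercive VIs, heterogeneity forces a squared residual of order $LR\sqrt\delta\,\zeta$ for exponentially many rounds. The floor $\delta\zeta^2$, which is attainable for all smooth non-convex minimization problems, is out of reach during that time.

### 1.3 Related Work

**Byzantine-robust minimization.** Alistarh et al. (2018) introduced the idea of comparing workers' cumulative gradients, which we use. They treat homogeneous convex minimization with almost surely bounded noise, and their Byzantine term scales with the full norm of the noise. Karimireddy et al. (2021, 2022) analyze client momentum and establish the floor $\delta\zeta^2$. Shi et al. (2025) give bounds, tight up to logarithms, for aggregator-based methods in strongly convex and non-convex minimization. Gaucher et al. (2026) treat aggregation as an inexact gradient oracle. Dong et al. (2023) show that online gradient descent with standard robust aggregators can have linear regret.

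**High-dimensional robust statistics.** Reweighting points to control their covariance goes back to Diakonikolas et al. (2016). Zhu et al. (2023) and Allouah et al. (2023, 2025) apply such estimators in each round of distributed minimization. For independent samples, large subsets with small covariance are constructed by Charikar et al. (2017) and Diakonikolas et al. (2020). Our Lemma B.2 handles adaptively generated noise, uniformly in time. Its proof is inspired by the barrier method of Batson et al. (2012).

**Methods for VIs.** We build on dual extrapolation and dual averaging (Nesterov, 2007, 2009), stochastic extragradient (Juditsky et al., 2011), its weak Minty variant (J. Diakonikolas et al., 2021), and restarts of doubling length (Aybat et al., 2019). The first terms in Table 1 are the rates of noiseless extragradient. For the first two rows, Ouyang and Xu (2021) and Zhang et al. (2022) prove corresponding lower bounds for deterministic methods.

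**On the results of Adibi et al. and Tupitsa et al.** For convex-concave problems, the bound of Adibi et al. contains a noise term that does not decrease with the number of iterations. Tuning a batch size turns it into a $T^{-1/3}$ rate. Under (QSM), the large-batch methods of Tupitsa et al. have a Byzantine noise term of order $\frac L\mu\cdot\frac{\delta\sigma^2}{\mu^2T}$, up to logarithms. Ours is $\frac{\delta\nu^2}{\mu^2T}$. Their results without (QSM) all use checks and require $\zeta=0$. Checks let two workers evaluate the same sample, so those methods are outside our model and our lower bounds.

## 2 Main Results

### 2.1 Reweighted Dual Averaging

Aggregating each round separately permits a bias of order $\sqrt\delta\,\nu$ in every round. Aggregating the sums of $t$ messages permits a total error of only $\sqrt{\delta t}\,\nu$. However, at the stepsize needed for monotone problems, this error can still displace the iterate by order $R$. We therefore choose the iterate and the weights of the workers *jointly*, by maximizing a penalized regret.

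Reweighted Dual Averaging (RW-DA) takes a closed convex set $\mathcal X$, a point $x^0\in\mathcal X$ and a stepsize $\gamma>0$. At step $t$ it outputs $z^t\in\mathcal X$ and then receives vectors $g^t_1,\dots,g^t_n$. Put

$$S^t_i=\sum_{s\le t}g_i^s,\qquad \widehat S^t=\mathrm{Agg}(S^t_1,\dots,S^t_n),\qquad g^t(w)=\frac1n\sum_i w_ig^t_i,\qquad S^t(w)=\frac1n\sum_iw_iS_i^t .$$

The admissible weights form the compact convex set

$$\mathcal W=\Big\{w\in\mathbb R^n_{\ge0}:\ \sum_iw_i=n,\ h(w)\ge1\Big\},\qquad h(w)=2-\frac1k\sum_i(1-\sqrt{w_i}) .$$

Their penalty is

$$P_t(w)=\frac{48k}{n}\,\frac{\Lambda_t(w)}{\sqrt{h(w)}},\qquad \Lambda_t(w)=\max_{s\le t}\Big\|\frac1n\sum_iw_i^{3/2}(S_i^s-\widehat S^s)(S_i^s-\widehat S^s)^\top\Big\| .$$

We also use the convex functions

$$\psi_t(g)=\max_{v\in\mathcal X}\Big\{\langle g,z^t-v\rangle-\frac{\|v-z^t\|^2}{2\gamma}\Big\}\le\frac\gamma2\|g\|^2 .$$

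RW-DA starts at $z^1=x^0$. It takes $(z^{t+1},w^{t+1})$ to be a maximizer over $\mathcal X\times\mathcal W$ of

$$\Phi_t(u,w)=\sum_{s\le t}\Big[\langle g^s(w),z^s-u\rangle-\psi_s(g^s(w))\Big]-\frac{\|u-x^0\|^2}{\gamma}-\frac\gamma2P_t(w).$$

Thus $z^{t+1}=\Pi_{\mathcal X}\big(x^0-\frac\gamma2S^t(w^{t+1})\big)$, where $\Pi_{\mathcal X}$ is the projection. The new weights apply to the whole history. Although regret is bilinear in $(u,w)$, the penalty makes $\Phi_t$ jointly concave, so each step is a convex program.

**Theorem 1.** *For every input sequence, every $K$, every $u\in\mathcal X$ and every $H\subseteq[n]$ with $|H|=n-k$, RW-DA satisfies*

$$\sum_{t=1}^K\langle\bar g^t_H,z^t-u\rangle+\frac{\|z^{K+1}-u\|^2}{2\gamma}\le\frac{\|u-x^0\|^2}\gamma+\sum_{t=1}^K\psi_t(\bar g_H^t)+34(1+c)\,\gamma\,\frac kn\,V_H,$$

*where $V_H=\max_{t\le K}\|\operatorname{Cov}_H(S^t)\|$.*

Without its last term, this is the usual guarantee of dual averaging for a server that knows $H$. For a tuned stepsize, the last term adds regret of order $R\sqrt{kV_H/n}$. This is $R$ times the error that Definition 1 allows in a *single* aggregation of the sums. The proof is in Appendix C.1.

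### 2.2 Monotone and Quasi-Strongly Monotone Problems

We obtain two methods by specifying the point $x^t$ whose $n$ answers are passed to RW-DA at step $t$.

- **SGDA-RW** (gradient descent-ascent) queries $x^t=z^t$.
- **SEG-RW** (extragradient) first queries $z^t$ and aggregates the answers into $\widehat g^t$ using $\mathrm{Agg}$. It then queries $x^t=\Pi_{\mathcal X}(z^t-\gamma\widehat g^t)$.

After $K$ iterations, both return $\bar x=\frac1K\sum_{t\le K}x^t$.

**Theorem 2.** *Let Assumptions 1 and 2, (Lip) and (Mon) hold. Let $\mathcal X$ lie within distance $R$ of $x^0$, and let $T\ge2$. With $K=\lfloor T/2\rfloor$ and $\gamma=\min\{\frac1{2L},\frac R{K\Delta_K}\}$, SEG-RW satisfies*

$$\mathbb E\,\mathrm{Gap}(\bar x)\lesssim\frac{LR^2}T+\frac{\sigma R}{\sqrt{nT}}+\frac{\sqrt\delta\,\nu R}{\sqrt T}+\sqrt\delta\,\zeta R .$$

The first two terms are the rate of parallel stochastic extragradient with no attack. For $\zeta=0$, the method reaches any accuracy with batch size one and no checks. See Appendix C.2 for the proof.

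Under (QSM) we take $\mathcal X=\mathbb R^d$ and restart. A *stage of length $K$* runs $K$ iterations with $\gamma=16/(\mu K)$, starting from the previous output. Let $K_0=\lceil32L/\mu\rceil$. We first run $\lfloor T/(4K_0)\rfloor$ stages of length $K_0$. We then run stages of lengths $2K_0,4K_0,\dots$, as long as these lengths sum to at most $T/4$. At most $T$ rounds are used.

**Theorem 3.** *Let Assumptions 1 and 2, (Lip) and (QSM) hold. The output $\hat x$ of restarted SEG-RW satisfies*

$$\mathbb E\|\hat x-x^*\|^2\lesssim R^2\exp\Big(-\frac{\mu T}{100L}\Big)+\frac{\sigma^2}{\mu^2nT}+\frac{\delta\nu^2}{\mu^2T}+\frac{\delta\zeta^2}{\mu^2}.$$

*Under (SC) in place of (Lip), the same holds for restarted SGDA-RW with $\ell$ in place of $L$.*

The condition number enters only the exponential term. The methods do not need to know $\sigma,\nu,\zeta$ or $R$. The proof is in Appendix C.3.

### 2.3 Star-Cocoercive and Weak Minty Problems

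Now let $\mathcal X$ be the ball of radius $R$ around $x^0$, and return a uniformly random $\hat x\in\{x^1,\dots,x^K\}$.

For (WM) we use **SEG⁺-RW**, which differs from SEG-RW in two ways. It sets $x^t=z^t-\widehat g^t/(2L)$, and it repeats each query $b$ times and averages the answers of each worker. This is our only method with batches, and the repetitions count toward $T$.

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

*(a) Under (SC), SGDA-RW with $K=T$ and $\gamma=\min\{\frac1{2\ell},\frac R{T\Delta_T}\}$ satisfies*
$$\mathbb E\|F(\hat x)\|^2\lesssim \ell^2R^2/T+\ell R\Delta_T.$$

*(b) Under (Lip) and (WM), let $K=\lfloor\min\{T/2,LR/\Delta_T\}\rfloor$, and return $x^0$ if $K=0$. Otherwise run SEG⁺-RW with $b=\lfloor T/(2K)\rfloor$ and $\gamma=\min\{\frac1{16L},\frac R{K\Delta_T}\}$. Then*
$$\mathbb E\|F(\hat x)\|^2\lesssim L^2R^2/T+LR\Delta_T.$$

See Appendix C.4 for the proof. Experience with minimization suggests that the floor should be quadratic in $\sqrt\delta\,\zeta$. The next result shows that the linear dependence is necessary.

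### 2.4 Lower Bounds

For an integer $m\ge1$, define

$$\Delta_{T,m}=\max\Big\{\frac\sigma{\sqrt{nT}},\ \ \sqrt{\frac\delta T}\,\min\Big\{\nu,\frac\sigma{\sqrt m}\Big\},\ \ \sqrt\delta\,\zeta\,\mathbf 1[m\le B]\Big\}.$$

If $m\le B$ and $m\nu^2\le\sigma^2$, then $\Delta_{T,m}\ge\Delta_T/\sqrt3$. This always applies to $m=1$.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Fix $n,B,T,\sigma,\nu,\zeta,R$, $0<\mu\le L$, and any randomized method with output $\hat x$. For each item below there are a finite-dimensional problem satisfying Assumptions 1 and 2, and an attack, such that:*

*(a) (Lip) and (Mon) hold, $\mathcal X$ is the ball of radius $R$ around $x^0$, and, for $\hat x\in\mathcal X$,*
$$\mathbb E\,\mathrm{Gap}(\hat x)\ge c_0R\Delta_T.$$

*(b) (Lip), (QSM) and (SC) hold with $\ell=L$, and*
$$\mathbb E\|\hat x-x^*\|^2\ge c_0\min\{R^2,\Delta_T^2/\mu^2\}.$$

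*(c) (Lip) and (SC) hold with $\ell=L$, the zero of $F$ is unique, and, for $m=\lceil16\ln(8T+8)\rceil$,*
$$\mathbb E\|F(\hat x)\|^2\ge c_0\min\{L^2R^2,\,LR\Delta_{T,m}\}.$$

The proof is in Appendix D. Since (SC) implies (WM), part (c) applies to both parts of Theorem 4.

To see the separation from minimization, take $\sigma=0$ and $\sqrt\delta\,\zeta\le LR$. For all $T\le e^{B/16}/8-1$, the squared residual is at least $c_0LR\sqrt\delta\,\zeta$. For gradients of smooth functions bounded below, the level $O(\delta\zeta^2)$ is reached in polynomially many rounds (Karimireddy et al., 2022; Allouah et al., 2025). The separation persists under the stronger heterogeneity assumption of Tupitsa et al., with $\zeta/\sqrt m$ in place of $\zeta$, because the workers in our construction differ in only $m$ coordinates.

Some exponential restriction on $T$ is needed. When $\sigma=0$, the server can run a noiseless method for each of the at most $(e/\delta)^B$ candidates for $\mathcal G$. Returning the query with the smallest aggregated answer then reaches the floor $O(\delta\zeta^2)$.

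## 3 Conclusion

Byzantine-tolerant VIs can be solved at the optimal statistical rate without large batches or checks of computations. Beyond monotone and quasi-strongly monotone problems, Byzantine workers cause more damage than in minimization.

The work has several limitations. The server stores the history and solves a convex program at each step, which we assume is done exactly; cheaper implementations and experiments remain to be developed. We have not optimized the dependence on $1-2\delta$. Our lower bounds concern noise with two bounded moments, and lighter tails may allow a better dependence on $\delta$. Finally, we do not decide whether the particular momentum method of Tupitsa et al. needs large batches.

## A Examples of Robust Aggregation Rules

Our choice of $k$ gives $n-2k\ge(1-2\delta)n/2$.

**Smallest covariance** (Allouah et al., 2023). Return $\bar v_{H'}$, where $H'$ minimizes $\|\operatorname{Cov}_{H'}(v)\|$ among sets of size $n-k$. For $I=H\cap H'$, Cauchy–Schwarz gives

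$$\|\bar v_I-\bar v_H\|^2\le\frac{|H\setminus I|}{|I|}\|\operatorname{Cov}_H(v)\|\le\frac k{n-2k}\|\operatorname{Cov}_H(v)\|,$$

and likewise for $H'$. Hence Definition 1 holds with $c=8/(1-2\delta)$.

**Filtering.** Allouah et al. (2025) prove that their rule CAF runs in time $O(k(nd^2+d^3))$ and, for $k<n/2$ and every $H$ of size $n-k$, has squared error at most $\frac{6k}{n-k}\big(1+\frac k{n-2k}\big)^2\|\operatorname{Cov}_H(v)\|$. This gives $c=24/(1-2\delta)^2$.

## B Auxiliary Results

### B.1 A Barrier Function

For a matrix $M$ with rows $m_i$, $i\in\mathcal G$, define

$$U(M)=\min_D\big\{\operatorname{tr}D-\ln\det(I+D-MM^\top)\big\}.$$

The minimum is over diagonal $D$ with $A=I+D-MM^\top\succ0$. The objective is strictly convex and equals $\|M\|_F^2+\sum_\lambda(\lambda-1-\ln\lambda)$, summed over the eigenvalues of $A$. Hence there is a unique minimizer $D(M)$, and $U\ge0=U(0)$. We write $\|v\|_Q^2=v^\top Qv$.

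**Lemma B.1.** *Let $D=D(M)$. There are matrices $Q_i\succeq I$ with $\operatorname{tr}(Q_i-I)\le\operatorname{tr}D$ such that:*

*(a) $D_{ii}=\|m_i\|_{Q_i}^2$. If $M'$ is obtained by replacing $m_i$ with $m'$, then $U(M')\le U(M)+\|m'\|_{Q_i}^2-D_{ii}$.*

*(b) $U(\sqrt{1+\beta}\,M)\ge U(M)+\beta\operatorname{tr}D$ for all $\beta\ge0$.*

*Proof.* Let $Q=\big(I-\sum_lm_lm_l^\top/(1+D_{ll})\big)^{-1}$, and define $Q_i$ by omitting the term $l=i$. Since $A\succ0$, we have $I\preceq Q_i\preceq Q$.

Replace $(D_{ii},m_i)$ by $(y,m')$ and keep everything else fixed. By the Woodbury identity, the Schur complement of $A$ at position $(i,i)$ becomes $1+y-\|m'\|^2_{Q_i}$. The objective is therefore a constant plus

$$y-\ln(1+y-\|m'\|_{Q_i}^2).$$

This is minimized at $y=\|m'\|^2_{Q_i}$, where it equals $\|m'\|_{Q_i}^2$. This proves (a).

At the optimum the Schur complement equals 1, so $(A^{-1})_{ii}=1$ for all $i$. The Woodbury identity now gives

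$$\operatorname{tr}(Q-I)=\operatorname{tr}(A^{-1}MM^\top)=\operatorname{tr}\big(A^{-1}(I+D-A)\big)=\operatorname{tr}D .$$

For (b), let $A'=I+D'-(1+\beta)MM^\top\succ0$. By concavity,

$$\ln\det A'\le\ln\det A+\operatorname{tr}\big(A^{-1}(A'-A)\big)=\ln\det A+\operatorname{tr}D'-(1+\beta)\operatorname{tr}D.$$

Rearrange and minimize over $D'$. ∎

### B.2 Sums of Adaptive Noise

**Lemma B.2.** *Let the vectors $\xi_i^t$ ($t\le K$, $i\in\mathcal G$), ordered by $t$ and then by $i$, be martingale differences. Suppose their conditional covariances have trace at most $\sigma^2$ and norm at most $\nu^2$. Put $M_i^t=\sum_{s\le t}\xi_i^s$ and $N=GK$. For every integer $j\ge0$, with $J$ ranging over subsets of $\mathcal G$,*

$$\mathbb E\max_{|J|\le j}\Big\|\sum_{i\in J}M_i^K\Big\|^2\le6N(\sigma^2+j\nu^2),\tag{1}$$

$$\mathbb E\min_{|J|\le j}\ \max_{t\le K}\Big\|\sum_{i\in\mathcal G\setminus J}M_i^t(M_i^t)^\top\Big\|\le74N\Big(\nu^2+\frac{\sigma^2}{j+1}\Big).\tag{2}$$

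*Proof.* We may assume $\nu>0$. For a parameter $\theta_0>0$, put $\theta_l=\theta_0(1+1/N)^{-l}$. Then $\theta_0/e\le\theta_l\le\theta_0$ for $l\le N$. Start with the matrix $Z=0$. When the $l$-th vector $\xi_i^t$ is due, perform two operations:

1. Divide $Z$ by $\sqrt{1+1/N}$.
2. Add $\sqrt{\theta_l}\,\xi_i^t$ to row $i$.

The rows of $Z$ are then $\sqrt{\theta_l}$ times the current partial sums.

Let $D$ and $Q_i$ refer to the matrix between the two operations. They are determined before $\xi_i^t$ is drawn. Let $q=D_{ii}$, and let $q'$ be the squared $Q_i$-norm of the updated row. By Lemma B.1, operation 1 lowers $U(Z)$ by at least $\operatorname{tr}D/N$, and operation 2 raises it by at most $q'-q$. Conditionally on the past,

$$\mathbb E[q'-q]=\theta_l\,\mathbb E\|\xi_i^t\|_{Q_i}^2\le v:=\theta_0(\sigma^2+\nu^2\operatorname{tr}D).\tag{3}$$

*Proof of (1).* Take $\theta_0=1/(N\nu^2)$. The terms with $\operatorname{tr}D$ cancel, so the final matrix satisfies $\mathbb EU(Z)\le\sigma^2/\nu^2$.

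Let $D'=D(Z/\sqrt2)$. By Lemma B.1, $D'\succeq0$ and $\operatorname{tr}D'\le U(Z)$. Testing $\frac12ZZ^\top\preceq I+D'$ on the indicator vector of $J$ gives

$$\Big\|\sum_{i\in J}M_i^K\Big\|^2\le2eN\nu^2\big(|J|+U(Z)\big)$$

for all $J$ simultaneously. This implies (1).

*Proof of (2).* For $j=0$, bound the norm by the trace and use Doob's $L^2$ inequality. Now let $j\ge1$, fix $s\ge e$, and take

$$\theta_0=\frac1{5sN\nu^2},\qquad a=\frac{\sigma^2}{(j+1)\nu^2}.$$

We modify the process by keeping a set $J$ of deleted rows, which are set to zero and never updated again. In operation 2, if $q'>a$, we delete row $i$ instead of updating it. At the end of each step, as long as $D(Z)$ has an entry larger than $a$, we delete the corresponding row. Zero rows have zero entries in $D(Z)$, so this terminates.

Consider $\Psi=U(Z)+a|J|$. By Lemma B.1(a), deletions at the end of a step do not increase $\Psi$. Operation 2 increases $\Psi$ by at most $\min\{q',a\}-q\le a\omega$, where

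$$\omega=\frac{\min\{q',a\}-\min\{q,a\}}a\in[-1,1].$$

We set $\omega=0$ if row $i$ was deleted earlier.

Conditionally on the past, $\mathbb E\omega\le v/a$. Indeed, this follows from (3) if $q\le a$, and otherwise $\omega\le0$. The function $y\mapsto\min\{y^2,a\}$ is $2\sqrt a$-Lipschitz, so (3) also gives $\mathbb E\omega^2\le4v/a$. Since $s^\omega\le1+\omega\ln s+s\omega^2$,

$$\mathbb Es^\omega\le\exp\Big(\frac{5sv}a\Big)=\exp\Big(\frac{j+1}N+\frac{\operatorname{tr}D}{Na}\Big).$$

Operation 1 multiplies $s^{\Psi/a}$ by at most $\exp(-\operatorname{tr}D/(Na))$. After $N$ steps we obtain $\mathbb Es^{|J|}\le\mathbb Es^{\Psi/a}\le e^{j+1}$. Hence

$$\Pr(|J|>j)\le(e/s)^{j+1}\le(e/s)^2 .$$

At the end of every step, $ZZ^\top\preceq(1+a)I$. So the final set $J$ satisfies, for all $t$,

$$\Big\|\sum_{i\notin J}M_i^t(M_i^t)^\top\Big\|\le\frac{e(1+a)}{\theta_0}=sW,\qquad W=5eN\Big(\nu^2+\frac{\sigma^2}{j+1}\Big).$$

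Thus the random variable in (2) exceeds $sW$ with probability at most $(e/s)^2$, for every $s\ge e$. Its expectation is at most $2eW$, and $10e^2<74$. ∎

### B.3 A Good Set of Regular Workers

**Lemma B.3.** *Let Assumptions 1 and 2 hold, and let $g_i^t$ be the answers to adaptively chosen queries $x^1,\dots,x^K$. There is a random set $H\subseteq\mathcal G$ of size $n-k$ such that the errors $r^t=\bar g_H^t-F(x^t)$ satisfy:*

*(a) $(1+c)\frac kn\,\mathbb EV_H\lesssim K^2\Delta_K^2$.*

*(b) $\mathbb E\|\sum_tr^t\|^2\le CK^2\Delta_K^2$, and $\mathbb E\|r^t\|^2\le C\Delta_1^2$ for each $t$.*

*(c) $\mathbb E\big(\sum_t\langle r^t,a^t\rangle\big)^2\le CK\Delta_K^2\sum_t\mathbb E\|a^t\|^2$, if each $a^t$ is determined before the answers $g_i^t$.*

*Here $C$ is an absolute constant. Moreover:*

*(d) The aggregate $\widehat g$ of the answers to any query $z$ satisfies $\mathbb E\|\widehat g-F(z)\|^2\lesssim\Delta_1^2$.*

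*Proof.* Write $g_i^t=F(x^t)+\beta_i^t+\xi_i^t$, where $\beta_i^t=F_i(x^t)-F(x^t)$. Lemma B.2 applies to the $\xi_i^t$. The vectors $\beta_i^t$ sum to zero over $\mathcal G$, and the matrix with these rows has norm at most $\sqrt G\,\zeta$.

Put $j=G-(n-k)$. Then $j\le k\le2B$, and

$$j+1\ge\min\{B,(n-2B)/4\}\ge(1-2\delta)k/4 .$$

Let $J$ attain the minimum in (2), enlarged if necessary to size $j$, and let $H=\mathcal G\setminus J$. Note that $|H|>n/2$.

(a) The covariance of the $S_i^t$ is at most their second moment about $\sum_{s\le t}F(x^s)$. By (2),

$$\mathbb EV_H\le\frac4n\Big(74GK\Big(\nu^2+\frac{\sigma^2}{j+1}\Big)+GK^2\zeta^2\Big).$$

The bounds on $k$ and $j+1$ give the claim.

(b) We have

$$|H|\sum_tr^t=\sum_{i\in\mathcal G}M_i^K-\sum_{i\in J}M_i^K-\sum_t\sum_{i\in J}\beta_i^t .$$

The three terms have second moments at most $GK\sigma^2$, $6GK(\sigma^2+j\nu^2)$ and $K^2jG\zeta^2$. These bounds hold however $J$ is chosen, since the maximum in (1) is inside the expectation. The same argument for a single round therefore bounds $r^t$.

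(c) Put $A=\sum_t\mathbb E\|a^t\|^2$ and $Y_i=\sum_t\langle\xi_i^t,a^t\rangle$. The $Y_i$ are centered and uncorrelated, with $\mathbb EY_i^2\le\nu^2A$. Decompose as in (b) and use $(\sum_{i\in J}Y_i)^2\le j\sum_{i\in\mathcal G}Y_i^2$. The three second moments are at most $G\nu^2A$, $jG\nu^2A$ and $KjG\zeta^2A$.

(d) Apply (a) and (b) with $K=1$ to that query, and use Definition 1. ∎

## C Methods with Reweighting

### C.1 Proofs for RW-DA

**Lemma C.1.** *The function $w\mapsto P_t(w)-\|S^t(w)\|^2$ is convex on $\mathcal W$.*

*Proof.* By continuity it suffices to consider weights with all $w_i>0$. Fix such a $w\in\mathcal W$ and a direction $a$ with $\sum_ia_i=0$. Primes denote derivatives along $a$.

Choose $s\le t$ and a unit vector $v$ attaining $\Lambda_t(w)$. With $\tau_i=\langle S_i^s-\widehat S^s,v\rangle^2$, the function $A(\tilde w)=\frac1n\sum_i\tilde w_i^{3/2}\tau_i$ is at most $\Lambda_t$, with equality at $w$. At that point,

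$$A'=\frac3{2n}\sum_iw_i^{1/2}a_i\tau_i,\qquad A''=\frac3{4n}\sum_iw_i^{-1/2}a_i^2\tau_i .$$

Cauchy–Schwarz gives $(A')^2\le3AA''$. With $y=h'/h$,

$$(Ah^{-1/2})''=h^{-1/2}\Big(A''-A'y+\frac34Ay^2\Big)-\frac12Ah''h^{-3/2}.$$

The quadratic in $y$ is nonnegative, because its discriminant is $(A')^2-3AA''$.

Put $E=\frac1n\sum_ia_i^2w_i^{-3/2}$. Then $h''=-nE/(4k)$, and $h\le2$ by Jensen's inequality. Hence

$$\frac{48k}n(Ah^{-1/2})''\ge6\cdot2^{-3/2}AE\ge2\Lambda_t(w)E .$$

On the other hand, $S^t(a)=\frac1n\sum_ia_i(S_i^t-\widehat S^t)$. Cauchy–Schwarz in each direction gives

$$(\|S^t(w)\|^2)''=2\|S^t(a)\|^2\le2\Lambda_t(w)E .$$

So along any segment, the continuous function $P_t-\|S^t(\cdot)\|^2$ is touched from below at each point by a smooth function whose second derivative is nonnegative there. Such a function is convex. ∎

*Proof of Theorem 1.* Completing the square gives

$$\begin{aligned}\Phi_t(u,w)+\frac{\|u-x^0\|^2}{2\gamma}={}&\sum_{s\le t}\big[\langle g^s(w),z^s-x^0\rangle-\psi_s(g^s(w))\big]\\&-\frac{\|u-x^0+\gamma S^t(w)\|^2}{2\gamma}-\frac\gamma2\big(P_t(w)-\|S^t(w)\|^2\big).\end{aligned}$$

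By Lemma C.1, the right side is jointly concave. The maximum $\Phi_t^*$ of $\Phi_t$ is attained, since $\mathcal W$ is compact and $\Phi_t\to-\infty$ as $\|u\|\to\infty$. Concavity along the segment from the maximizer to $(u,w)$ then gives

$$\Phi_t(u,w)\le\Phi_t^*-\frac{\|u-z^{t+1}\|^2}{2\gamma}\qquad\text{for all }(u,w)\in\mathcal X\times\mathcal W.\tag{4}$$

This also holds for $t=0$, with $P_0=0$ and $\Phi_0^*=0$. Use $P_t\ge P_{t-1}$, then (4), then the definition of $\psi_t$:

$$\Phi_t(u,w)\le\Phi_{t-1}^*-\frac{\|u-z^t\|^2}{2\gamma}+\langle g^t(w),z^t-u\rangle-\psi_t(g^t(w))\le\Phi_{t-1}^*.$$

Hence $\Phi_K^*\le0$.

Let $w^H$ equal $n/(n-k)$ on $H$ and zero elsewhere. Since $\sum_i\sqrt{w_i^H}\ge n-k$, we have $w^H\in\mathcal W$. Also $g^t(w^H)=\bar g_H^t$. By Definition 1,

$$\Lambda_K(w^H)\le\sqrt2\,\max_{t\le K}\big(\|\operatorname{Cov}_H(S^t)\|+\|\bar S_H^t-\widehat S^t\|^2\big)\le\sqrt2\,(1+c)V_H .$$

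Apply (4) with $t=K$ and $w=w^H$, and use $24\sqrt2<34$. ∎

### C.2 Monotone Case

Let $H$ and $r^t$ be given by Lemma B.3 for the queries $x^t$. Put $\widehat r^t=\widehat g^t-F(z^t)$, with $\widehat r^t=0$ for SGDA-RW. Define

$$Y=34(1+c)\frac knV_H+2\sum_t\big(\|r^t\|^2+\|\widehat r^t\|^2\big),\qquad \mathcal R(u)=\frac{\|u-x^0\|^2}\gamma+\gamma Y-\sum_t\langle r^t,x^t-u\rangle .$$

Since $\Delta_1^2\le K\Delta_K^2$, Lemma B.3 gives $\mathbb EY\lesssim K^2\Delta_K^2$.

**Lemma C.2.** *(a) Under (Lip) and $\gamma\le1/(2L)$, SEG-RW satisfies $\sum_t\langle F(x^t),x^t-u\rangle\le\mathcal R(u)$ for all $u\in\mathcal X$.*

*(b) Under (SC), $x^*\in\mathcal X$ and $\gamma\le1/(2\ell)$, SGDA-RW satisfies $\frac12\sum_t\langle F(x^t),x^t-x^*\rangle\le\mathcal R(x^*)$.*

*Proof.* (a) For $v\in\mathcal X$, the projection defining $x^t$ gives

$$2\gamma\langle\widehat g^t,x^t-v\rangle\le\|v-z^t\|^2-\|v-x^t\|^2-\|x^t-z^t\|^2 .$$

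Apply Young's inequality to $\langle g-\widehat g^t,x^t-v\rangle$ and maximize over $v$. For every $g$, this yields

$$\langle g,x^t-z^t\rangle+\psi_t(g)\le\frac\gamma2\|g-\widehat g^t\|^2-\frac{\|x^t-z^t\|^2}{2\gamma}.\tag{5}$$

For $g=\bar g_H^t$ we have $\|g-\widehat g^t\|^2\le2L^2\|x^t-z^t\|^2+4\|r^t\|^2+4\|\widehat r^t\|^2$. So the right side of (5) is at most $2\gamma(\|r^t\|^2+\|\widehat r^t\|^2)$. Sum over $t$ and add Theorem 1.

(b) Insert the following bound into Theorem 1:

$$\psi_t(\bar g_H^t)\le\gamma\|F(x^t)\|^2+\gamma\|r^t\|^2\le\tfrac12\langle F(x^t),x^t-x^*\rangle+\gamma\|r^t\|^2 .\qquad∎$$

*Proof of Theorem 2.* By (Mon) and Lemma C.2(a),

$$K\,\mathrm{Gap}(\bar x)\le\frac{R^2}\gamma+\gamma Y+\Big|\sum_t\langle r^t,x^t-x^0\rangle\Big|+R\Big\|\sum_tr^t\Big\| .$$

By Lemma B.3(b) and (c), the last two terms have expectation $O(RK\Delta_K)$. Thus

$$\mathbb E\,\mathrm{Gap}(\bar x)\lesssim\frac{R^2}{\gamma K}+\gamma K\Delta_K^2+R\Delta_K\lesssim\frac{LR^2}K+R\Delta_K .$$

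Finally, $K\ge T/3$. ∎

### C.3 Quasi-Strongly Monotone Case

*Proof of Theorem 3.* We treat both methods together and write $L$ for $\ell$ under (SC). In either case $\|F(x)\|\le L\|x-x^*\|$, so $\mu\le L$.

Condition on the start of a stage of length $K$, call its starting point $x^0$, and put $A=\sum_t\mathbb E\|x^t-x^*\|^2$. This quantity is finite. Indeed, Theorem 1 with $u=x^0$ and a fixed $H\subseteq\mathcal G$ bounds $\|z^{t+1}-x^0\|^2$ quadratically in the earlier iterates and regular messages. Induction using Lemma B.3(d) then gives finite second moments.

Since $K\ge K_0$, we have $\gamma\le1/(2L)$. By (QSM), Lemma C.2 and Lemma B.3(c),

$$\frac\mu2A\le\frac{\|x^0-x^*\|^2}\gamma+\gamma\,\mathbb EY+\Delta_K\sqrt{CKA}.$$

The last term is at most $\mu A/4+CK\Delta_K^2/\mu$. Substituting $\gamma=16/(\mu K)$ gives, for some $C'\lesssim1$,

$$\mathbb E\|\bar x-x^*\|^2\le\frac AK\le\frac14\|x^0-x^*\|^2+\frac{C'\Delta_K^2}{\mu^2}.$$

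Consecutive stage lengths at most double, and $\Delta_K^2\le2\Delta_{2K}^2$. By induction, if the $s$-th stage has length $K$, the expected squared error after it is at most

$$4^{-s}R^2+2C'\Delta_K^2/\mu^2 .$$

The total number of stages is $s\ge\lfloor T/(4K_0)\rfloor$, and $K_0\le33L/\mu$. Hence $4^{-s}\le4e^{-\mu T/(100L)}$. If no stage is run, this already proves the bound for the initial point. Otherwise, the stopping rule forces the last stage to have length greater than $T/16$, so $\Delta_K^2\le16\Delta_T^2$. ∎

### C.4 Star-Cocoercive and Weak Minty Cases

*Proof of Theorem 4.* In both parts, $\|z^t-x^*\|\le2R$.

(a) By (SC), Lemma C.2(b) and Lemma B.3(c),

$$\frac1{2\ell}\sum_t\mathbb E\|F(x^t)\|^2\lesssim\frac{R^2}\gamma+\gamma T^2\Delta_T^2+RT\Delta_T .$$

Substitute $\gamma$ and divide by $T$.

(b) If $K=0$, then $T=1$ or $\Delta_T>LR$, and $\|F(x^0)\|\le LR$ suffices. Let $K\ge1$.

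Averaging $b$ answers divides $\sigma^2$ and $\nu^2$ by $b$. In Lemma B.3, $\Delta_K$ is therefore replaced by $\Delta_{Kb}$, and $\Delta_1$ by $\Delta_b$. Since $Kb\ge T/4$, we have $\Delta_{Kb}\le2\Delta_T$ and $\Delta_b^2\le4K\Delta_T^2$.

By (Lip), $\|F(x^t)-\widehat g^t\|\le\frac12\|\widehat g^t\|+\|\widehat r^t\|$. Squaring and expanding gives $\langle F(x^t),\widehat g^t\rangle\ge\frac12\|F(x^t)\|^2-\|\widehat r^t\|^2$. With (WM), this implies

$$\langle F(x^t),z^t-x^*\rangle\ge\frac{\|F(x^t)\|^2}{8L}-\frac{\|\widehat r^t\|^2}{2L}.$$

Apply Theorem 1 with $u=x^*$ and $\psi_t(\bar g_H^t)\le\frac1{16L}\|F(x^t)\|^2+\gamma\|r^t\|^2$:

$$\frac1{16L}\sum_t\|F(x^t)\|^2\le\frac{R^2}\gamma+\gamma Y-\sum_t\langle r^t,z^t-x^*\rangle+\frac1{2L}\sum_t\|\widehat r^t\|^2 .$$

Taking expectations, using Lemma B.3 and substituting $\gamma$, we get

$$\mathbb E\|F(\hat x)\|^2\lesssim\frac{L^2R^2}K+LR\Delta_T+K\Delta_T^2 .$$

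The choice of $K$ completes the proof. ∎

## D Proofs of the Lower Bounds

### D.1 A Hidden Mean

We first hide the mean of the regular workers from a server that is allowed many guesses. The constructions are multi-coordinate versions of the two-point arguments of Karimireddy et al. (2021, 2022). We write $\mathbf e_l$ for the coordinate vectors.

**Lemma D.1.** *Let $0<\eta\le\Delta_{T,m}/4$. There are a random set $\mathcal G$, a random vector $\theta$ with $\|\theta\|=\eta$, and an array $X=(X_i^t)_{i\le n,\,t\le T}$ with the following properties.*

*(i) Given $(\mathcal G,\theta)$, the regular entries are independent of each other and of the remaining entries, and their laws do not depend on $t$. Their covariances and means satisfy the bounds of Assumptions 1 and 2, and the means average to $\theta$.*

*(ii) Let $N$ points be computed from $X$ and independent randomness. With probability at least $\frac78-N\min\{\frac12,e^{-m/16}\}$, we have $G\ge n-B$ and all $N$ points are at distance at least $\eta/3$ from $\theta$.*

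*Proof.* We take $\theta=\eta s/\sqrt{m'}$, with $s$ uniform on $\{\pm1\}^{m'}$ and $m'\ge m$. The construction depends on which term attains $\Delta_{T,m}$.

*First term.* All workers are regular. Let $m'=\max\{m,\lceil\sigma^2/\nu^2\rceil\}$ and $p=1/(16nT)$. Independently, coordinate $l$ of each $X_i^t$ equals $\theta_l/p$ with probability $p$, and zero otherwise. Its variance is at most $\eta^2/(m'p)\le\sigma^2/m'\le\nu^2$.

By Markov's inequality, with probability at least $7/8$, at least half of the coordinates vanish throughout $X$. Given $X$, their signs are independent and uniform.

*Second term.* Let $m'=m$ and $p=\delta/(16T)$. Let $P_\theta$ put mass $p/m$ on each point $(m\theta_l/p)\mathbf e_l$ and the remaining mass on zero. It has mean $\theta$ and second moment $(\eta^2/p)I\preceq\min\{\nu^2,\sigma^2/m\}I$.

Let $Q$ put mass $\frac p{m(1+p)}$ on each of the $2m$ points $\pm(m\theta_l/p)\mathbf e_l$ and the remaining mass on zero. Then $Q$ does not depend on $\theta$, and $Q\ge P_\theta/(1+p)$. Since $(1+p)^{-T}\ge1-\delta/16$, there is a probability measure $A_\theta$ with

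$$Q^{\otimes T}=(1-\delta/16)P_\theta^{\otimes T}+(\delta/16)A_\theta .$$

Make each worker Byzantine independently with probability $\delta/16$. Regular workers draw their $T$ entries from $P_\theta^{\otimes T}$, and Byzantine workers from $A_\theta$. Then $X$ is independent of $\theta$. By Markov's inequality, $\Pr(G<n-B)\le1/16$.

*Third term.* Let $m'=m\le B$, $b=\lfloor B/m\rfloor$, $G=n-bm$ and $a=G\eta/(b\sqrt m)$. For each $l$, a group of $b$ workers always reports $a\mathbf e_l$, and another group of $b$ always reports $-a\mathbf e_l$. All others report zero. This is possible because $2bm\le2B<n$.

The Byzantine groups are those reporting $-s_la\mathbf e_l$. The regular mean is $\theta$. The regular second moment is $\frac{G\eta^2}{bm}I\preceq\frac{2\eta^2}\delta I\preceq\zeta^2I$. The array $X$ does not depend on $\theta$.

*Conclusion.* In each case, outside an event of probability at most $1/8$, we have $G\ge n-B$, and $X$ leaves $m''\ge m'/2$ signs independent and uniform. Condition on such an $X$ and on the independent randomness.

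Each of these signs that a given point guesses incorrectly adds at least $\eta^2/m'$ to its squared distance from $\theta$. By symmetry and Hoeffding's inequality, fewer than $m''/4$ are incorrect with probability at most $\min\{\frac12,e^{-m/16}\}$. Otherwise the squared distance is at least $\eta^2/8$. A union bound proves (ii). ∎

Below we take $x^0=0$ and assume $\eta>0$, since otherwise there is nothing to prove. We bound the error on an event where $G\ge n-B$. Averaging over the random instance then yields one admissible problem and attack with at least the same expected error.

### D.2 Gap and Distance

*Proof of Theorem 5(a) and (b).* Use Lemma D.1 with $m=N=1$. The event in (ii) has probability at least $3/8$.

(a) Let $\eta=\Delta_{T,1}/4$, and let worker $i$ answer $-X_i^t$ in round $t$. Then $F\equiv-\theta$. For $\|\hat x\|\le R$,

$$\mathrm{Gap}(\hat x)=R\eta-\langle\theta,\hat x\rangle\ge\frac R{2\eta}\Big\|\frac\eta R\hat x-\theta\Big\|^2 .$$

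On the event in (ii), this is at least $R\eta/18$.

(b) Let $\eta=\min\{\Delta_{T,1}/4,\mu R\}$, and let the answers to a query $x$ be $\mu x-X_i^t$. Then $F(x)=\mu x-\theta$ satisfies all the conditions, with $x^*=\theta/\mu$. On the event in (ii) for the point $\mu\hat x$, we have $\|\hat x-x^*\|\ge\eta/(3\mu)$. ∎

### D.3 Residual

We amplify the uncertainty about $\theta$ using a bounded Lipschitz map whose approximate fixed points are hard to find. In infinite dimensions, such maps can have no approximate fixed points at all (Benyamini and Sternfeld, 1983). Our explicit finite-dimensional map reveals one coordinate per query, as in Carmon et al. (2020).

Let $N=T+1$ and $d_1=5000N^3$. Let $\pi_1,\dots,\pi_N$ be distinct, uniformly random coordinates of $\mathbb R^{d_1}$. Put $\chi(y)=\min\{1,(2-y)_+\}$. For $v\in\mathbb R^{d_1}$, set $b_0=1$ and

$$b_l=\Big(|v_{\pi_l}|-\frac1{2\sqrt N}\Big)_+\ \ (1\le l\le N),\qquad a_l=\min\{b_l,1\},\qquad\tau_l=\Big(\sum_{i>l}b_i^2\Big)^{1/2},$$

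$$\phi(v)=2\chi(\|v\|/6)\sum_{l=0}^{N-1}\chi(\tau_l)\,a_l\,\mathbf e_{\pi_{l+1}} .$$

**Lemma D.2.** *The map $\phi$ is $10$-Lipschitz, and $\|\phi\|\le5$. If $\|v\|\ge6$ or $b_N=0$, then $\|v-\phi(v)\|\ge1/2$.*

*Proof.* Let $\tilde a_l=a_l\mathbf 1[\tau_l<2]$. If $l_0$ is the first index with $\tau_{l_0}<2$, then $\sum_l\tilde a_l^2\le1+\tau_{l_0}^2\le5$. Hence $\|\phi\|\le2\sqrt5<5$.

Both $\tau_l$ and the vector $(a_l)_l$ are $1$-Lipschitz in $v$. For two points $v,v'$, considering the larger of $\chi(\tau_l)$ and $\chi(\tau_l')$ gives

$$|\chi(\tau_l)a_l-\chi(\tau_l')a_l'|\le\|v-v'\|\max\{\tilde a_l,\tilde a_l'\}+|a_l-a_l'| .$$

The Lipschitz constant of $\phi$ is therefore at most $2(\sqrt{10}+1)+2\sqrt5/6<10$.

If $\|v\|\ge6$, then $\|v-\phi(v)\|\ge1$. Now let $\|v\|<6$ and $b_N=0$. Let $j\le N-1$ be the first index with $\tau_j\le1$. Either $j=0$ and $a_0=1$, or $\sum_{l\ge j}b_l^2>1$. In both cases $\sum_{l=j}^{N-1}a_l^2\ge1$.

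Since $\chi(\tau_l)=1$ for $l\ge j$, the restriction of $\phi(v)$ to the coordinates $\pi_{j+1},\dots,\pi_N$ has norm at least 2. The restriction of $v$ has norm at most $\tau_j+\frac12\le\frac32$. ∎

*Proof of Theorem 5(c).* Put

$$\alpha=\frac L{12},\qquad\eta=\min\Big\{\frac{\Delta_{T,m}}4,\alpha R\Big\},\qquad\kappa=\frac\eta R\le\alpha,\qquad\rho=\frac R{15}\sqrt{\frac\kappa\alpha}.$$

Draw $(\mathcal G,\theta,X)$ from Lemma D.1, independently of $\pi$, and let $y^*=\theta/\kappa$. For $x=(v,y)$, define

$$\lambda(y)=\min\Big\{1,\frac{3\|y-y^*\|}R\Big\},\qquad p(x)=\rho\,\lambda(y)\,\phi(v/\rho).$$

In round $t$, worker $i$ answers $\big(\alpha(v-p(x)),\ \kappa y-X_i^t\big)$. Assumptions 1 and 2 hold, and

$$F(x)=\big(\alpha(v-p(x)),\ \kappa(y-y^*)\big).$$

*The problem is admissible.* The point $x^*=(0,y^*)$ is a zero of $F$ and has norm $R$. The map $p$ is $10$-Lipschitz in $v$ and $1$-Lipschitz in $y$, so $F$ is $12\alpha$-Lipschitz.

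By Lemma D.2, $\|p(x)\|^2\le(\kappa/\alpha)\|y-y^*\|^2$. Using $2\langle v-p,v\rangle=\|v-p\|^2+\|v\|^2-\|p\|^2$, we get

$$\langle F(x),x-x^*\rangle\ge\frac\alpha2\|v-p\|^2+\frac\alpha2\|v\|^2+\frac\kappa2\|y-y^*\|^2\ge\frac{\|F(x)\|^2}{2\alpha}.$$

This proves (SC). The middle expression shows that $x^*$ is the only zero.

*The residual stays large.* Regard the output as query number $N$. Consider a simulated run in which the $t$-th query $(v^t,y^t)$ is answered with $\lambda$ replaced by 1 and with $b_t,\dots,b_N$ replaced by 0. In this run, the $t$-th query depends only on $X$, on $\pi_1,\dots,\pi_{t-1}$, and on the randomness of the server. Two events are likely.

First, apply Lemma D.1(ii) to the points $\kappa y^t$. Since $Ne^{-m/16}\le1/8$, with probability at least $3/4$ we have $G\ge n-B$ and $\lambda(y^t)=1$ for all $t\le N$.

Second, if $\|v^t/\rho\|<12$, then at most $576N$ coordinates of $v^t/\rho$ exceed $1/(2\sqrt N)$ in absolute value. Given the past, each $\pi_l$ with $l\ge t$ is uniform on at least $d_1-N$ coordinates. So, except with probability $576N^3/(d_1-N)\le1/8$, every such query has $b_t=\dots=b_N=0$. If instead $\|v^t/\rho\|\ge12$, then $\phi$ and its simulated version both vanish.

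Both events hold with probability at least $5/8$. In that case every simulated answer is the true answer, so the two runs coincide. By Lemma D.2, the output then satisfies

$$\|F(\hat x)\|^2\ge\frac{\alpha^2\rho^2}4=\frac{\alpha R\eta}{900}.$$

This is the claimed bound. ∎
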